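\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\bin}{Bin}
\DeclareMathOperator{\poi}{Poisson}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title[Edge sampling in the RSBM]{Edge sampling in regular stochastic block models: the threshold for many communities and large degrees}
\author{Claude}
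\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karmakar and Podder showed that the regular stochastic block model with $k$ communities is asymptotically singular to the uniform random regular graph and that, under conditions on its degrees, its communities are unique. We ask how far these conclusions extend when each edge is observed only with probability $p$. The least $p$ that preserves singularity for every degree matrix is $(2+o(1))\sqrt{(\log k)/k}$ as $k\to\infty$. For the homogeneous model with total degree $d$, in which the intra-cluster and inter-cluster degrees differ by $(\lambda+o(1))\sqrt d$, we find an all-or-nothing transition in
\[
L=(k-1)\Big(\frac{-\log(1-p)-p}{2}+\frac{p\lambda^2}{4}\Big).
\]
Fix $\varepsilon>0$, take $k$ large, and then take $d$ large. If $L\geqslant\log k+\varepsilon$, the sample determines the communities of all but an $\varepsilon$-fraction of the vertices. If $L\leqslant\log k-\varepsilon$, it is contiguous to a sample of the uniform regular graph, and no estimator does better than guessing.
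\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In the \emph{regular stochastic block model} (RSBM), the vertices of a random graph are divided into communities, and each vertex has a prescribed number of neighbours in each community. These exact counts make the communities very rigid. They are also destroyed by any imperfection in the data. We determine how much of the rigidity remains when only a random fraction of the edges is observed.

For the ordinary stochastic block model (SBM) of \cite{holland}, sampling the edges only rescales the parameters, so the question belongs to the theory of detection thresholds that began with \cite{decelle}. Contiguity below the threshold was proved for two communities in \cite{mns}. For several communities, bounds were given in \cite{bmnn}, and exact thresholds were found in various regimes in \cite{ckpz,mss}. For a Gaussian analogue of the SBM, \cite{bmvvx} located the threshold asymptotically as the number of communities grows. In all of these models, the observations are independent given the communities. Recovery from an edge sample of a structured graph, the hypercube, is studied in \cite{ktw}.

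The RSBM with two communities was introduced by Brito, Dumitriu, Ganguly, Hoffman and Tran \cite{brito}. They proved that its total variation distance from the uniform regular graph tends to $1$, and that its communities are unique when the degrees are large and assortative. Karmakar and Podder \cite{kp} obtained both conclusions for $k\geqslant3$ communities: the first for every degree matrix, and the second for large degrees that satisfy certain comparability conditions. The absence of such partitions in uniform regular graphs of growing degree is proved in \cite{isaev}. All of these results concern the fully observed graph. A slightly noisy RSBM appears in \cite{bbkmw}, where the question is computational hardness. The degree regular block model studied in \cite{bowen26} is a different model, since it prescribes only the total number of edges between two communities. We know of no earlier information-theoretic threshold for an imperfectly observed RSBM.

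We now describe our results and the layout of the paper. Keep each edge with probability $p$, and put
\begin{equation}\label{fdef}
f(p)=\frac{-\log(1-p)-p}{2}=\frac{p^2}{4}+\frac{p^3}{6}+\cdots .
\end{equation}
After the preliminaries in \S\ref{notation}--\S\ref{config}, we show in \S\ref{compare} that the singularity theorem of \cite{kp} holds for every degree matrix down to $p=(2+o(1))\sqrt{(\log k)/k}$. We also prove the matching lower bound, so the constant $2$ cannot be improved. An extremal example is the matrix whose entries are all equal and large. The SBM with these parameters is an Erd\H{o}s--R\'enyi graph, so all the information in this example comes from regularity.

In \S\ref{unique} we turn to uniqueness. For $p<1$ the sample has linearly many isolated vertices, so only approximate uniqueness is possible. We show that it holds, with an error that vanishes as $k\to\infty$, for every degree matrix with sufficiently large entries once $(k-1)f(p)\geqslant\log k+\varepsilon$. No comparability condition is needed. For homogeneous matrices with large entries, whose two degrees differ by about $\lambda\sqrt d$, regularity and edge density contribute additively, and the transition occurs at
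\[
(k-1)\big(f(p)+p\lambda^2/4\big)=\log k+o(1)\qquad(k\to\infty).
\]
Our large-degree bounds hold for each $k\geqslant2$, although they meet only as $k\to\infty$. For instance, take three communities with all degrees equal and large. The communities can be detected and partially recovered at $p=0.86$, while both tasks are impossible at $p=0.6$. Our positive results use exhaustive search, and we make no claim about efficient algorithms.

Several ideas are borrowed. The functional $F$ of \S\ref{config} is a star--edge entropy of the kind used in \cite{bowen10,bs}. Conditioning a second moment on typical noise follows \cite{bmvvx,pwbm}. The negatively spiked Wishart model of \cite{pwbm} is a Gaussian relative of our regularity signal. The row-by-row treatment of overlap matrices goes back to \cite{an}, and we use an expansion and a bound for permanents from \cite{hnw}. The main new steps are Proposition~\ref{global}, which bounds the entropy of a pair of partitions by the singular values of their overlap matrix, and Proposition~\ref{maximum}, which identifies the exact maximizer at finite degree.

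\subsection{Notations}\label{notation}
Logarithms are natural, $H$ is Shannon entropy, $\|\cdot\|$ is the Euclidean or Frobenius norm, $J$ is an all-ones matrix, and $u$ is a uniform distribution. We abbreviate ``with probability tending to $1$ as $n\to\infty$'' to a.a.s. For non-negative vectors, let
\[
\KL(x\|y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big)\geqslant\sum_i(\sqrt{x_i}-\sqrt{y_i})^2 .
\]
For probability vectors we use Pinsker's inequality and the variational bound
\begin{equation}\label{DV}
\KL(x\|y)\geqslant\Ex_x g-\log\Ex_y e^{g}.
\end{equation}

Let $N=kn$. A \emph{labelling} is a map $[N]\to[k]$, and it is \emph{balanced} if each label is used $n$ times. Let $\sigma$ be balanced, let $\tau$ be any labelling, and let $\nu_{i,j}$ be the fraction of vertices with $(\sigma,\tau)=(i,j)$. The \emph{overlap} is
\[
\ov(\sigma,\tau)=\frac{k^2}{k-1}\sum_{i,j}\Big(\nu_{i,j}-\frac1k\sum_{i'}\nu_{i',j}\Big)^2 .
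\]
It vanishes exactly when the two labels of a random vertex are independent. If $\tau$ is balanced, then $\rho=k\nu$ is doubly stochastic, and the overlap equals
\[
\ov(\rho)=\frac{\|\rho-J/k\|^2}{k-1}\in[0,1].
\]
In that case $\rho$ is an average of permutation matrices. Hence some renaming of the labels of $\tau$ agrees with $\sigma$ on a fraction at least $\|\rho\|^2/k\geqslant\ov(\rho)$ of the vertices.

Finally, let $\psi(w)=2w/(1+w)$, and define
\begin{equation}\label{Lk}
L_k=\inf_{r\neq u}\frac{\KL(r\|u)}{\psi\big(\frac{k}{k-1}\|r-u\|^2\big)},\qquad\Delta_k=\log k-L_k,
\end{equation}
where $r$ ranges over the probability vectors on $[k]$. Lemma~\ref{Lklemma} shows that $L_k>0$ and that $0\leqslant\Delta_k\to0$.

\subsection{Description of the model}\label{model}
Fix $k\geqslant2$ and $p\in(0,1)$, and put $q=1-p$. A \emph{degree matrix} is a symmetric $k\times k$ matrix $A=(a_{i,j})$ of positive integers whose rows all have the same sum $d$. Let $n$ be even, and let $\sigma$ be a uniformly random balanced labelling. The RSBM graph $G$ is the union of independent uniform simple graphs: an $a_{i,i}$-regular graph on each $\sigma^{-1}(i)$, and an $a_{i,j}$-regular bipartite graph between $\sigma^{-1}(i)$ and $\sigma^{-1}(j)$ for each $i<j$.

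The \emph{sample} $G_p$ keeps each edge of $G$ independently with probability $p$. Its law is $\mu_{A,p}$. The law of the same sample of a uniform $d$-regular graph on $[N]$ is $\mu_{d,p}$.

As in \cite{kp}, we always let $n\to\infty$ with $A$ fixed. To speak of large degrees, we let $A$ run through a sequence of degree matrices whose smallest entry tends to infinity, in one of two settings.
\begin{enumerate}
\item[(G)] \emph{General.} There is no further assumption, and we put $\lambda=0$.
\item[(H)] \emph{Homogeneous.} The diagonal entries equal $a$, the other entries equal $b$, and $(a-b)/\sqrt d\to\lambda\in\mathbb{R}$. We write $\delta=(a-b)/d$.
\end{enumerate}
In both settings, let
\[
L=(k-1)\big(f(p)+p\lambda^2/4\big).
\]
The phrase \emph{for all large $A$} means for all but finitely many terms of the sequence. The sequence in (G) is arbitrary. A statement proved in that setting therefore holds for every degree matrix whose entries exceed a constant depending only on the other fixed parameters.

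\subsection{Configuration model and profiles}\label{config}
In this subsection $A$ is fixed, and constants may depend on it. Let $\Omega$ be a finite ordered set of colours. A \emph{type} is a pair $(\alpha,y)$ with $\alpha\in\Omega$, $y\in\mathbb{Z}_{\geqslant0}^\Omega$ and $|y|=\sum_\beta y_\beta\leqslant d$. We write $y!=\prod_\beta y_\beta!$. For a probability distribution $t$ on types, set
\[
\nu_\alpha=\sum_y t(\alpha,y),\qquad m_{\alpha,\beta}=\sum_y y_\beta\,t(\alpha,y),\qquad\bar d=\sum_{\alpha,\beta}m_{\alpha,\beta}.
\]
When $\nu_\alpha>0$, let $t_\alpha$ be the conditional law of $y$ given $\alpha$, and let $\theta_\alpha=(m_{\alpha,\beta}/\nu_\alpha)_\beta$ be its mean. We call $t$ a \emph{profile} if $m$ is symmetric.

In a coloured graph of maximum degree at most $d$, the type of a vertex records its colour and its number of neighbours of each colour. The empirical distribution of the types is the profile of the coloured graph. On profiles, define the continuous function
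\begin{equation}\label{F1}
F(t)=-\sum_{\alpha,y}t(\alpha,y)\log\big(t(\alpha,y)\,y!\big)+\frac12\sum_{\alpha,\beta}m_{\alpha,\beta}\log m_{\alpha,\beta}-\bar d+\frac{\bar d}{2}\log\bar d .
\end{equation}
Let $\poi(\theta_\alpha)$ be the law of independent Poisson variables with means $\theta_{\alpha,\beta}$, and put
\[
\cV(t)=\sum_\alpha\nu_\alpha\KL\big(t_\alpha\|\poi(\theta_\alpha)\big),\qquad\cE(t)=\tfrac12\KL(m\|\bar d\,\nu\otimes\nu).
\]
Expanding these divergences and using the symmetry of $m$ gives
\begin{equation}\label{F2}
F(t)=H(\nu)-\cV(t)-\cE(t).
\end{equation}
We write $R=(eN/\bar d)^{N\bar d/2}$. For the profile of a coloured graph on $[N]$, this depends only on the number of edges.

\begin{lemma}\label{count}
The number $W(t)$ of coloured simple graphs on $[N]$ with profile $t$ is at most $N^{O(1)}Re^{NF(t)}$. Moreover, let $\pi$ be a fixed profile with support $T$ and with all $m_{\alpha,\beta}>0$. If $t$ is supported on $T$ and is close enough to $\pi$, then
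\[
W(t)=O\big(N^{-D/2}Re^{NF(t)}\big),\qquad D=|T|-1-\binom{|\Omega|}{2}.
\]
\end{lemma}

\begin{proof}
Assign types to the vertices, and give a vertex of type $(\alpha,y)$ exactly $y_\beta$ half-edges destined for colour $\beta$. The number of compatible pairings is
\[
\cM(m)=\prod_{\alpha<\beta}(Nm_{\alpha,\beta})!\prod_\alpha(Nm_{\alpha,\alpha}-1)!! .
\]
Each simple graph with these types arises from $\prod_{\alpha,y}(y!)^{Nt(\alpha,y)}$ pairings. Therefore
\[
W(t)\leqslant\frac{N!\,\cM(m)}{\prod_{\alpha,y}(Nt(\alpha,y))!\,(y!)^{Nt(\alpha,y)}}.
\]
Both claims follow from $x!=\Theta(\sqrt{x+1}\,(x/e)^x)$ and, for even $x$, $(x-1)!!=\Theta((x/e)^{x/2})$.
\end{proof}

The expected profile of $(G_p,\sigma)$ is
\[
\pi_1(i,x)=\frac1k\prod_j\binom{a_{i,j}}{x_j}p^{x_j}q^{a_{i,j}-x_j}.
\]
With a single colour, the expected profile is $\pi_0=\bin(d,p)$. Given $(G,\sigma)$, the types in $G_p$ of two distinct vertices not adjacent in $G$ are independent. So the profile $t$ of $(G_p,\sigma)$ satisfies
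\begin{equation}\label{conc}
\Ex\|t-\pi_1\|^2\leqslant(d+1)/N .
\end{equation}
Call a balanced labelling $\tau$ \emph{typical} for a graph $X$ if the profile of $(X,\tau)$ is supported on the support of $\pi_1$ and lies within $N^{-1/3}$ of $\pi_1$. By \eqref{conc}, $\sigma$ is a.a.s.\ typical for $G_p$. Typical labellings replace the partitions with exactly the right degrees in \cite{kp}.

We need two classical enumeration results for bounded degrees. First, the proportion of pairings in the regular or bipartite-regular configuration model that give a simple graph is bounded away from $0$ \cite{bender,bc}. Second, let $(g_v)$ be a bounded degree sequence with even sum $S\to\infty$, and let $X$ be a graph of bounded degree. Then the number of simple graphs with degrees $(g_v)$ and no edge in $X$ is $\Theta\big((S-1)!!/\prod_v g_v!\big)$ \cite{bc,mckay}.

\begin{lemma}\label{point}
Let $X$ be a simple graph on $[N]$ of maximum degree at most $d$.
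\begin{enumerate}[(i)]
\item Let $\tau$ be balanced. If the profile $t$ of $(X,\tau)$ is supported on the support of $\pi_1$ and is close enough to $\pi_1$, then
\[
\Prob[\sigma=\tau,G_p=X]\leqslant N^{(k-1)/2}R^{-1}\exp\big(-NF(t)+O(1+N\|t-\pi_1\|^2)\big).
\]
\item If the one-colour profile $t$ of $X$ is close enough to $\pi_0$, then
\[
\mu_{d,p}(X)=R^{-1}\exp\big(-NF(t)+O(1+N\|t-\pi_0\|^2)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=A/k$. Given $\sigma=\tau$, the probability that $X\subset G$ is the number of completions of $X$ divided by the number of possible graphs $G$. We bound the numerator by counting pairings and the denominator by the first enumeration result. Up to a constant factor, the probability in (i) is then at most
\[
\frac{(n!)^k}{N!}\,p^{N\bar d/2}q^{N(d-\bar d)/2}\,\frac{\cM(z-m)}{\cM(z)}\prod_{i,x}\Big(\prod_j\frac{a_{i,j}!}{(a_{i,j}-x_j)!}\Big)^{Nt(i,x)} .
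\]
By Stirling's formula, this is of order $N^{(k-1)/2}R^{-1}e^{NU}$, where
\[
U=-F(t)-\KL(t\|\pi_1)+\tfrac12\KL(m\|pz)+\tfrac12\KL(z-m\|qz).
\]
At $t=\pi_1$ we have $m=pz$, so the three divergences are $O(\|t-\pi_1\|^2)$. This proves (i). The same computation with one colour gives the upper bound in (ii). The second enumeration result shows that it loses only a constant factor.
\end{proof}

\section{Comparing the sampled RSBM with the sampled uniform regular graph}\label{compare}

Our first main result is the following.

\begin{theorem}\label{main1}
Fix $k\geqslant2$ and $p\in(0,1)$.
\begin{enumerate}[(i)]
\item If $p\leqslant1/2$ and $(k-2)f(p)>\log k$, then $\|\mu_{A,p}-\mu_{d,p}\|_{\tv}\to1$ for every degree matrix $A$.
\item In either setting, if $L>\log k$, then $\|\mu_{A,p}-\mu_{d,p}\|_{\tv}\to1$ for all large $A$.
\item In setting \textup{(H)}, if $L<L_k$, then $\mu_{A,p}$ is contiguous to $\mu_{d,p}$ for all large $A$. That is, $\mu_{d,p}(B_n)\to0$ implies $\mu_{A,p}(B_n)\to0$ for any events $B_n$. In particular, $\limsup_n\|\mu_{A,p}-\mu_{d,p}\|_{\tv}<1$.
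\end{enumerate}
\end{theorem}

\begin{cor}\label{pk}
Let $p_k$ be the infimum of those $p$ for which $\|\mu_{A,p}-\mu_{d,p}\|_{\tv}\to1$ for every $k\times k$ degree matrix. As $k\to\infty$,
\[
(k-1)f(p_k)=\log k+o(1),\qquad p_k=(2+o(1))\sqrt{\frac{\log k}{k}} .
\]
\end{cor}

We begin with two elementary estimates. Put $f_a(p)=\KL(\bin(a,p)\|\poi(ap))$.

\begin{lemma}\label{falemma}
We have $f_a(p)\to f(p)$ as $a\to\infty$. For every $a\geqslant1$ we have $f_a(p)\leqslant2f(p)$, and also $f_a(p)\geqslant f(p)$ if $p\leqslant1/2$.
\end{lemma}

\begin{proof}
With $B\sim\bin(a,p)$,
\[
f_a(p)=\Ex\log\frac{a!}{(a-B)!\,a^B}+aq\log q+ap .
\]
Differentiating gives $f_a'(p)=a\Ex\log\frac{a-B'}{aq}$, where $B'\sim\bin(a-1,p)$. The variable $a-B'$ is the size-biased version of $a-B$. Hence $f_a'(p)=a\Ex[x\log x]$ for $x=(a-B)/(aq)$.

For $x\geqslant0$ we have $x\log x\leqslant(x-1)+(x-1)^2$, and Taylor's formula with integral remainder gives
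\[
0\leqslant x\log x-(x-1)-\tfrac12(x-1)^2+\tfrac16(x-1)^3\leqslant\tfrac13(x-1)^4 .
\]
Inserting the central moments of the binomial distribution, we obtain
\[
0\leqslant f_a'(p)\leqslant\frac pq,\qquad f_a'(p)\geqslant\frac{p}{2q}+\frac{p(q-p)}{6aq^2},\qquad\lim_{a\to\infty}f_a'(p)=\frac{p}{2q}.
\]
Since $f'(p)=p/(2q)$ and $f_a(0)=f(0)=0$, integration finishes the proof.
\end{proof}

\begin{lemma}\label{Lklemma}
We have $\frac{k-1}{2k}\leqslant L_k\leqslant\min\{\log k,\frac{k-1}{4}\}$, and $\Delta_k\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The upper bounds come from taking $r$ to be a point mass and from letting $r\to u$. Put $x=\|r-u\|\in(0,1)$. As $r-u$ has sum zero, Pinsker's inequality gives $\KL(r\|u)\geqslant\frac12\|r-u\|_1^2\geqslant x^2$. Together with $\psi(w)\leqslant2w$, this yields the lower bound.

The vector $z=(r-u)/x$ has norm $1$ and sum zero, and $\langle r,z\rangle=x$. For $\gamma\geqslant0$ we have $e^{\gamma z_j}\leqslant1+\gamma z_j+z_j^2(e^\gamma-1-\gamma)$. So \eqref{DV} gives
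\begin{equation}\label{bennett}
\KL(r\|u)\geqslant\gamma x-\log\big(1+(e^\gamma-1-\gamma)/k\big).
\end{equation}
Since $\psi(\frac{k}{k-1}x^2)\leqslant\frac{k}{k-1}\psi(x^2)$, it suffices to prove $\KL(r\|u)/\psi(x^2)\geqslant\log k-o(1)$ uniformly in $r$.

Suppose $x\leqslant1/4$. Taking $\gamma=\log(1+kx)$ gives $\KL(r\|u)\geqslant g(kx)/k$, where $g(y)=(1+y)\log(1+y)-y$. The function $g(y)/y^2$ is decreasing, so the ratio is at least $8g(k/4)/k=(2+o(1))\log k$.

Suppose $x>1/4$ and $k\geqslant3$. Taking $\gamma=\log\frac{kx}{1-x}$ gives $\KL(r\|u)\geqslant x\log k-h(x)$, where $h$ is the binary entropy. The ratio is then at least
\[
\log k+\tfrac12(1-x)^2\log k-9h(x).
\]
This is at least $\log k-o(1)$ uniformly, because $h$ is continuous and $h(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}(i) and (ii)]
Under $\mu_{A,p}$, a typical labelling exists a.a.s. There are $N^{O(1)}$ possible profiles. By Lemmas~\ref{count} and~\ref{point}(ii), the probability under $\mu_{d,p}$ that a typical labelling exists is at most
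\[
\exp\big(N(F(\pi_1)-F(\pi_0))+o(N)\big).
\]
It therefore suffices to show that $F(\pi_1)<F(\pi_0)$. By \eqref{F2}, we have $F(\pi_0)=-f_d(p)$ and $F(\pi_1)=\log k-\cV(\pi_1)-\cE(\pi_1)$, where
\[
\cV(\pi_1)=\frac1k\sum_{i,j}f_{a_{i,j}}(p),\qquad\cE(\pi_1)=\frac{p}{2k}\sum_{i,j}a_{i,j}\log\frac{ka_{i,j}}{d}\geqslant0 .
\]
Lemma~\ref{falemma} now gives (i), and it gives (ii) in setting (G). In setting (H) we have $ka_{i,j}/d=1+\delta(k\mathbf{1}_{i=j}-1)$ and $d\delta^2\to\lambda^2$. Consequently
\begin{equation}\label{firstmoment}
\cE(\pi_1)\to(k-1)p\lambda^2/4,\qquad F(\pi_1)-F(\pi_0)\to\log k-L,
\end{equation}
which completes (ii).
\end{proof}

For the lower bound we study pairs of labellings, regarded as colourings by $\Omega=[k]^2$. From now on we write $\alpha=(i,i')$ and $\beta=(j,j')$. In a type $(\alpha,y)$, the vector $y$ is a $k\times k$ table. Let $x$ and $x'$ be its vectors of row sums and column sums. For a profile $t$, let $t'$, $t''$ and $t^\circ$ be the laws of $(i,x)$, $(i',x')$ and $|y|$. Define
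\[
\cK=\{\text{profiles }t:\ t'=t''=\pi_1\}.
\]
For $t\in\cK$ we have $\bar d=pd$, and $\rho(t)=k\nu$ is doubly stochastic.

One element $\pi_2$ of $\cK$ describes two unrelated labellings. Choose $(i,i')$ uniformly. Take a list of length $d$ in which each $j$ occurs $a_{i,j}$ times, and another in which each $j'$ occurs $a_{i',j'}$ times. Match the lists by a uniform bijection, keep each of the $d$ pairs independently with probability $p$, and let $y_{j,j'}$ count the retained pairs $(j,j')$. Given $\alpha$ and $|y|$, the two retained sublists are independent and uniformly matched. Hence
\begin{equation}\label{product}
\pi_2(\alpha,y)\,y!=\frac{\pi_1(i,x)\,x!\cdot\pi_1(i',x')\,x'!}{\pi_0(|y|)\,|y|!},\qquad
m^*_{\alpha,\beta}=\frac{(pa_{i,j}/k)(pa_{i',j'}/k)}{pd},
\end{equation}
where $m^*=m(\pi_2)$. The support $T$ of $\pi_2$ consists of all types for which $(i,x)$ and $(i',x')$ lie in the support of $\pi_1$.

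Let $\pi$ be whichever of $\pi_0,\pi_1,\pi_2$ has the same colour set as $t$, and put
\[
\Xi(t)=-\KL(t\|\pi)+\tfrac12\KL\big(m(t)\|m(\pi)\big).
\]
By \eqref{F1}, the difference $F(t)-\Xi(t)$ equals $-\sum t\log(\pi\,y!)+\frac12\sum m(t)\log m(\pi)$ plus a function of $\bar d$. So \eqref{product} implies that, for profiles $t$ supported on $T$,
\begin{equation}\label{cancel}
F(t)-F(t')-F(t'')+F(t^\circ)=\Xi(t)-\Xi(t')-\Xi(t'')+\Xi(t^\circ).
\end{equation}
In particular,
\begin{equation}\label{onK}
\Xi(t)=F(t)-2F(\pi_1)+F(\pi_0)\qquad\text{for }t\in\cK .
\end{equation}

The lower bound rests on the next proposition. It is a finite-dimensional inequality, which we prove in \S\ref{below}.

\begin{prop}\label{maximum}
In setting \textup{(H)}, suppose that $L<L_k$. For all large $A$ there is $c=c(A,p)>0$ such that $\Xi(t)\leqslant-c\|t-\pi_2\|^2$ for all $t\in\cK$.
\end{prop}

For $K\geqslant1$, let $P_K(\tau,X)=\Prob[\sigma=\tau,G_p=X]$ if the profile of $(X,\tau)$ is within $K/\sqrt N$ of $\pi_1$. Otherwise let $P_K(\tau,X)=0$.

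\begin{lemma}\label{second}
Fix $K$, and fix a matrix $A$ that satisfies the conclusion of Proposition~\ref{maximum}. Then
\[
S_K=\sum_{X,\tau_1,\tau_2}\frac{P_K(\tau_1,X)P_K(\tau_2,X)}{\mu_{d,p}(X)}
\]
stays bounded as $n\to\infty$. For each $\gamma>0$, the terms with $\ov(\tau_1,\tau_2)\geqslant\gamma$ contribute $o(1)$.
\end{lemma}

\begin{proof}
Group the non-zero terms by the profile $t$ of $(X,\tau_1,\tau_2)$. The profiles $t',t'',t^\circ$ are within $O(N^{-1/2})$ of $\pi_1,\pi_1,\pi_0$, so their values of $\Xi$ are $O(1/N)$. By Lemma~\ref{point} and \eqref{cancel}, the contribution of $t$ is
\begin{equation}\label{term}
O\Big(\frac{W(t)}{Re^{NF(t)}}\,N^{k-1}e^{N\Xi(t)}\Big).
\end{equation}
As $n\to\infty$, the profiles that occur accumulate only on $\cK$. By compactness, those outside any fixed neighbourhood of $\pi_2$ eventually satisfy $\Xi(t)\leqslant-c'$ for some $c'>0$. Their total contribution is exponentially small by Lemma~\ref{count}. This proves the second claim, because $\rho(\pi_2)=J/k$.

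Near $\pi_2$ we have $\Xi(t)=Q(t-\pi_2)+O(\|t-\pi_2\|^3)$ for a quadratic form $Q$. Consider the directions that preserve $t'$, $t''$ and the symmetry of $m$. Since $\pi_2$ is positive on $T$, small steps in these directions remain in $\cK$. Thus $Q$ is negative definite on this subspace. For the profiles in our sum, $t-\pi_2$ is within $O(N^{-1/2})$ of the subspace. In a small enough neighbourhood of $\pi_2$ they therefore satisfy
\[
\Xi(t)\leqslant-c''\|t-\pi_2\|^2+O(1/N),\qquad c''>0 .
\]

The integer vector $Nt\in\mathbb{Z}^T$ obeys $\binom{k^2}{2}$ symmetry equations, and $2k-1$ equations that make both marginals of $\nu$ uniform. These equations are linearly independent, as one sees by looking first at the coordinates with $y=0$ and then at those with $|y|=1$. So $Nt$ lies in an affine space of dimension $D-2(k-1)$, with $D$ as in Lemma~\ref{count}. It follows that
\[
\sum_t e^{-c''N\|t-\pi_2\|^2}=O\big(N^{D/2-(k-1)}\big).
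\]
By the second bound of Lemma~\ref{count}, the terms \eqref{term} near $\pi_2$ sum to $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}(iii)]
For any event $B$, \eqref{conc} and the Cauchy--Schwarz inequality give
\[
\mu_{A,p}(B)\leqslant\frac{d+1}{K^2}+\sum_{X\in B}\sum_\tau P_K(\tau,X)\leqslant\frac{d+1}{K^2}+\sqrt{S_K\,\mu_{d,p}(B)} .
\]
Contiguity follows on letting $n\to\infty$ and then $K\to\infty$. If the total variation distance tended to $1$ along a subsequence, the events attaining it would contradict contiguity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{pk}]
For large $k$, the root of $(k-2)f(p)=\log k$ is below $1/2$, so part (i) gives $(k-2)f(p_k)\leqslant\log k$. Part (iii) with $a=b$ gives $(k-1)f(p_k)\geqslant L_k$. Now apply Lemma~\ref{Lklemma} and \eqref{fdef}.
\end{proof}

\section{Approximate uniqueness of clusters in the sampled RSBM}\label{unique}

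Our second main result says that the same thresholds govern what the sample reveals about the clusters.

\begin{theorem}\label{main2}
Fix $k\geqslant2$ and $p\in(0,1)$.
\begin{enumerate}[(i)]
\item In either setting, suppose that $L>\log k$, and let $\varepsilon>0$. For all large $A$, a.a.s.\ $\sigma$ is typical for $G_p$ and every typical labelling $\tau$ satisfies
\[
\ov(\sigma,\tau)\geqslant\frac{L-\log k}{L-\log k+2\Delta_k}-\varepsilon .
\]
\item In setting \textup{(H)}, suppose that $L<L_k$. For all large $A$, every estimator $\hat\sigma=\hat\sigma(G_p)$ satisfies $\Ex\ov(\sigma,\hat\sigma)\to0$.
\end{enumerate}
\end{theorem}

Since $\Delta_k\to0$, the two theorems yield an all-or-nothing transition.

\begin{cor}
For each $\varepsilon>0$ there is $k_0$ such that the following holds for $k\geqslant k_0$, $p\in(0,1)$ and all large $A$. In either setting, if $L\geqslant\log k+\varepsilon$, then a.a.s.\ typical labellings exist, and each of them misplaces at most $\varepsilon N$ vertices after a renaming of its labels. In setting \textup{(H)}, if $L\leqslant\log k-\varepsilon$, then $\mu_{A,p}$ is contiguous to $\mu_{d,p}$, and every estimator has vanishing expected overlap with $\sigma$.
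\end{cor}

Both parts of Theorem~\ref{main2} come from one bound on $F$ over $\cK$. A doubly stochastic matrix $\rho$ has singular values $s_0=1$ and $s_1,\ldots,s_{k-1}\in[0,1]$. We choose orthonormal bases $(\phi_l)$ and $(\phi'_l)$ of $\mathbb{R}^k$ with $\phi_0=\phi'_0$ constant and $\phi_l^{\top}\rho\,\phi'_{l'}=s_l\mathbf{1}_{l=l'}$. Put
\[
\Psi(\rho)=\frac{1}{k-1}\sum_{l\geqslant1}\psi(s_l^2).
\]
The overlap $\ov(\rho)$ is the average of $s_1^2,\ldots,s_{k-1}^2$. Since $\psi$ is concave and $\psi(w)\geqslant w$ on $[0,1]$,
\begin{equation}\label{sandwich}
\ov(\rho)\leqslant\Psi(\rho)\leqslant\psi(\ov(\rho)).
\end{equation}

\begin{prop}\label{global}
In either setting, choose $t\in\cK$ for each $A$ in the sequence, and suppose that $\rho(t)\to\rho$. Then
\[
\limsup\big(F(t)-F(\pi_1)\big)\leqslant\log k-L+(L-L_k)\Psi(\rho).
\]
\end{prop}

\begin{proof}
We bound the three terms of \eqref{F2} in turn. Let $c_l=1/(1+s_l^2)\in[1/2,1]$, so that
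\begin{equation}\label{csum}
\sum_{l\geqslant0}(2c_l-1)=\sum_{l\geqslant1}(2c_l-1)=(k-1)(1-\Psi(\rho)).
\end{equation}

\emph{The entropy term.} The $i$-th row of $\rho$ satisfies $\|\rho_i-u\|^2=\sum_{l\geqslant1}s_l^2\phi_l(i)^2$, and $\sum_{l\geqslant1}\phi_l(i)^2=1-1/k$. By \eqref{Lk} and the concavity of $\psi$,
\[
\KL(\rho_i\|u)\geqslant L_k\,\frac{k}{k-1}\sum_{l\geqslant1}\phi_l(i)^2\psi(s_l^2).
\]
Averaging over $i$ gives
\begin{equation}\label{Hbound}
\lim\big(H(\nu)-\log k\big)=\log k-\frac1k\sum_i\KL(\rho_i\|u)\leqslant\log k-L_k\Psi(\rho).
\end{equation}

\emph{The edge term.} Let $\tilde m_{\alpha,\beta}=\nu_\alpha\,pa_{i,j}\,\rho(t)_{j,j'}=pd\,\nu_\alpha\nu_\beta\cdot ka_{i,j}/d$. This has total mass $pd$. Since $t'=\pi_1$,
\begin{equation}\label{Ediff}
\cE(t)-\cE(\pi_1)=\tfrac12\KL(m\|\tilde m)\geqslant\tfrac12\sum_{\alpha,\beta}\nu_\alpha\Big(\sqrt{\theta_{\alpha,\beta}}-\sqrt{pa_{i,j}\,\rho(t)_{j,j'}}\Big)^2 .
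\end{equation}
Since $t''=\pi_1$, the same inequality holds with $a_{i',j'}$ in place of $a_{i,j}$. We claim that
\begin{equation}\label{Ebound}
\liminf\big(\cE(t)-\cE(\pi_1)\big)\geqslant(k-1)\frac{p\lambda^2}{4}(1-\Psi(\rho)).
\end{equation}
In setting (G) this follows from \eqref{Ediff}. In setting (H), consider the bounded function
\[
g(\alpha,\beta)=k\sum_{l\geqslant1}c_l\big(\phi_l(i)\phi_l(j)+\phi'_l(i')\phi'_l(j')\big).
\]
Its mean under $m/(pd)$ is $2\delta\sum_{l\geqslant1}c_l$. Under $\nu\otimes\nu$ its mean is $0$, and its variance tends to $\sum_{l\geqslant1}c_l^2(2+2s_l^2)=2\sum_{l\geqslant1}c_l$. Applying \eqref{DV} to $\delta g$, with $\delta\to0$, gives
\[
\cE(t)\geqslant\frac{pd\delta^2}{2}\Big(\sum_{l\geqslant1}c_l+o(1)\Big).
\]
Together with \eqref{firstmoment} and \eqref{csum}, this proves \eqref{Ebound}.

\emph{The vertex term.} We have $\cV(t)\geqslant0$ and $\cV(\pi_1)\to kf(p)$. So $F(t)-F(\pi_1)\to-\infty$ along any subsequence on which $\cE(t)-\cE(\pi_1)\to\infty$. We may therefore assume that $\cE(t)-\cE(\pi_1)$ is bounded. For each $\alpha$ with $\rho_\alpha>0$, the two versions of \eqref{Ediff} then give
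\begin{equation}\label{means}
\frac{\theta_{\alpha,\beta}}{pa_{i,j}}\to\rho_{j,j'},\qquad\frac{\theta_{\alpha,\beta}}{pa_{i',j'}}\to\rho_{j,j'} .
\end{equation}
This uses only that all entries of $A$ tend to infinity.

For a type $(\alpha,y)$ with $\nu_\alpha>0$, define $\xi,\xi'\in\mathbb{R}^k$ by
\[
\xi_j=\frac{\sum_{j'}(y_{j,j'}-\theta_{\alpha,(j,j')})}{\sqrt{pa_{i,j}}},\qquad
\xi'_{j'}=\frac{\sum_{j}(y_{j,j'}-\theta_{\alpha,(j,j')})}{\sqrt{pa_{i',j'}}},
\]
and put
\[
\Lambda=\frac{p}{2q}\sum_{l\geqslant0}c_l\big(\langle\phi_l,\xi\rangle^2+\langle\phi'_l,\xi'\rangle^2\big)\geqslant0 .
\]
Under $t$, given $i$, the row sums of $y$ are independent binomial variables with variances $pqa_{i,j}$. Conditioning also on $i'$ can only decrease their average covariance matrix. Thus $\Ex_t\xi\xi^\top\preceq qI$, and likewise for $\xi'$. Hence $\Ex_t\Lambda\leqslant p\sum_{l\geqslant0}c_l$.

Now let $y\sim\poi(\theta_\alpha)$, where $\rho_\alpha>0$. By \eqref{means}, the covariance matrices of $\xi$ and $\xi'$ tend to $I$, their cross-covariance tends to $\rho$, and all higher cumulants tend to $0$. So $(\xi,\xi')$ converges to the corresponding Gaussian vector. In the limit, the pairs $(\langle\phi_l,\xi\rangle,\langle\phi'_l,\xi'\rangle)$ are independent, with correlations $s_l$. As $e^{-\Lambda}$ is bounded and continuous, writing $v=p/q$ we get
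\[
-\log\Ex_{\poi(\theta_\alpha)}e^{-\Lambda}\to\frac12\sum_{l\geqslant0}\log\big((1+c_lv)^2-c_l^2s_l^2v^2\big).
\]
Since $1\leqslant2c_l\leqslant2$, Taylor's formula shows that
\[
(1+c_lv)^2-c_l^2s_l^2v^2=1+2c_lv+c_l(2c_l-1)v^2\geqslant(1+v)^{2c_l}=q^{-2c_l}.
\]
Apply \eqref{DV} to $-\Lambda$ for each $\alpha$ with $\rho_\alpha>0$, and discard the other terms of $\cV(t)$, which are non-negative. We obtain $\liminf\cV(t)\geqslant(-p-\log q)\sum_{l\geqslant0}c_l$. By \eqref{csum},
\begin{equation}\label{Vbound}
\liminf\big(\cV(t)-\cV(\pi_1)\big)\geqslant(k-1)f(p)(1-\Psi(\rho)).
\end{equation}
Inserting \eqref{Hbound}, \eqref{Ebound} and \eqref{Vbound} in \eqref{F2} proves the proposition.
\end{proof}

A subsequence of matrices is again a sequence of the same setting, so Proposition~\ref{global} also applies along subsequences.

\subsection{When $L>\log k$}\label{above}
We prove Theorem~\ref{main2}(i). Let $w$ be the claimed lower bound on the overlap. We may assume that $w>0$. Then $\psi(w)<(L-\log k)/(L-L_k)$. By \eqref{sandwich}, the bound of Proposition~\ref{global} is negative whenever $\ov(\rho)\leqslant w$. The set of doubly stochastic matrices is compact, so for all large $A$,
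\[
\max\{F(t):t\in\cK,\ \ov(\rho(t))\leqslant w\}<F(\pi_1).
\]
Fix such an $A$. Consider the triples $(X,\tau_1,\tau_2)$ in which both labellings are typical and $\ov(\tau_1,\tau_2)\leqslant w$. By continuity, for large $n$ their profiles satisfy $F(t)-F(t')\leqslant-c$ for some $c>0$. We sum $\Prob[\sigma=\tau_1,G_p=X]$ over these triples. Lemmas~\ref{count} and~\ref{point}(i) bound the sum by $e^{-cN+o(N)}$. Since $\sigma$ is a.a.s.\ typical, the claim follows.\qed

\subsection{When $L<L_k$}\label{below}
Proposition~\ref{global} is not enough near $\rho=J/k$, where the bound it gives on $\Xi$ tends to $0$. There we need an estimate that holds at finite $d$. It comes from the following lemma, in which $\avg$ is the average over the entries of a matrix and $|B|^2=\avg B_{h,h'}^2$.

\begin{lemma}\label{perm}
For every $k$ and $\gamma>0$ there are $\eta_0>0$ and $d_0$ with the following property. Let $M$ be a $d\times d$ matrix with $d\geqslant d_0$ and all entries within $\eta_0$ of $1$. Suppose that its rows and its columns are each divided into $k$ groups of size at least $d/(2k)$, and that $M$ is constant on the resulting blocks. Then
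\[
\log\frac{\per M}{d!}\leqslant d\,(\avg M-1)+\big(\tfrac12+\gamma\big)|M-J|^2 .
\]
\end{lemma}

\begin{proof}
We use the following bound of Han and Niles-Weed \cite[\S1.2]{hnw}. A positive semidefinite doubly stochastic $d\times d$ matrix with eigenvalues $1=\lambda_1>\lambda_2\geqslant\cdots\geqslant\lambda_d$ has permanent at most $d!\,d^{-d}\prod_{h\geqslant2}(1-\lambda_h)^{-1}$.

First let $B$ be constant on blocks, with zero row and column sums. Regard matrices as kernels of operators on $L^2([d],u)$, so that $|B|$ is the Hilbert--Schmidt norm. Let $T_r$ be the density of $r$ draws from $[d]$ without replacement, relative to the uniform measure on $[d]^r$. Expanding the permanent gives
\begin{equation}\label{expansion}
\frac{\per(J+B)}{d!}=\sum_{r=0}^d\binom dr\langle T_r,B^{\otimes r}T_r\rangle .
\end{equation}
The terms $r=0,1,2$ equal $1$, $0$ and $\frac{d}{2(d-1)}|B|^2$.

Let $\Pi$ be the kernel of the projection onto the mean-zero functions that are constant on row groups. Define $\Pi'$ likewise for column groups, so that $B=\Pi B\Pi'$ as operators. The matrix $(J+\Pi/2)/d$ is symmetric and doubly stochastic. Its non-zero eigenvalues are $1$ and $k-1$ copies of $1/2$. Applying \eqref{expansion} to $\Pi/2$ and using the quoted bound, we get
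\[
\sum_r2^{-r}\binom dr\|\Pi^{\otimes r}T_r\|_{L^2}^2\leqslant2^{k-1}.
\]
The same holds for $\Pi'$. So the $r$-th term of \eqref{expansion} is at most $2^{k-1}(2|B|)^r$. For $|B|\leqslant1/4$ this yields
\begin{equation}\label{centred}
\frac{\per(J+B)}{d!}\leqslant1+\frac{d}{2(d-1)}|B|^2+O_k(|B|^3).
\end{equation}

For general $M$, Sinkhorn's theorem \cite{sinkhorn} gives $M_{h,h'}=S_{h,h'}e^{x_h+y_{h'}}$, where $S$ is positive and has all row and column averages equal to $1$. The matrix $S$ is unique, and hence constant on blocks. We have $\per M=e^{dz}\per S$, where
\[
z=\avg(x_h+y_{h'})=\avg\big(S_{h,h'}(x_h+y_{h'})\big)\leqslant\avg M-1 .
\]
With logarithms taken entrywise, it follows that
\[
\avg(S-1-\log S)=z-\avg\log M\leqslant\avg(M-1-\log M)=O(\eta_0^2).
\]
Each block contains a fraction at least $1/(4k^2)$ of the entries. So all entries of $S$ are $1+O_k(\eta_0)$, and the same inequality then gives $|S-J|^2\leqslant(1+O_k(\eta_0))|M-J|^2$. Now apply \eqref{centred} with $B=S-J$.
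\end{proof}

\begin{proof}[Proof of Proposition~\ref{maximum}]
By \eqref{fdef} and Lemma~\ref{Lklemma}, we have $p^2+p\lambda^2\leqslant4L/(k-1)<1$. Choose $\gamma>0$ so small that
\begin{equation}\label{gamma}
\tfrac12-\gamma>\tfrac12p\lambda^2+\big(\tfrac12+\gamma\big)(1+\gamma)p^2 .
\end{equation}
For $t\in\cK$, write $\rho=\rho(t)$, $\chi=\|\rho-J/k\|$ and $\kappa_\alpha=k^2\nu_\alpha$. Since $A/d=J/k+\delta(I-J/k)$,
\[
Z:=\frac{1}{pd}\sum_{\alpha,\beta}m^*_{\alpha,\beta}\kappa_\alpha\kappa_\beta=\frac{\langle\rho,A\rho A\rangle}{d^2}=1+\delta^2\chi^2 .
\]
Let $\hat m_{\alpha,\beta}=m^*_{\alpha,\beta}\kappa_\alpha\kappa_\beta/Z$, which has total mass $pd$. Define $\zeta\geqslant0$ by $pd\,\zeta^2=\KL(m\|\hat m)$. Using $t'=t''=\pi_1$, we find
\begin{equation}\label{zeta}
\cE(t)-2\cE(\pi_1)=\frac12\sum_{\alpha,\beta}m_{\alpha,\beta}\log\frac{m_{\alpha,\beta}}{m^*_{\alpha,\beta}\kappa_\alpha\kappa_\beta}=\frac{pd}{2}(\zeta^2-\log Z).
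\end{equation}
Let $\eta>0$ be a small constant, independent of $A$, to be fixed in the third of the following cases. Implied constants in these cases are also independent of $A$.

\emph{Case 1: $\chi\geqslant\eta$.} Combine \eqref{onK}, \eqref{firstmoment}, \eqref{sandwich} and Proposition~\ref{global}. By compactness, the supremum of $\Xi$ over this region has upper limit at most $-(L_k-L)\eta^2/(k-1)<0$.

\emph{Case 2: $\chi<\eta\leqslant\zeta$.} We have $pd\log Z=O(1)$, $\cV(\pi_1)=O(1)$ and $\cV(t)\geqslant0$. So \eqref{F2}, \eqref{onK} and \eqref{zeta} give $\Xi(t)\leqslant O(1)-pd\eta^2/2$, which is below $-1$ for all large $A$.

Since $\|t-\pi_2\|^2\leqslant2$, the proposition holds in these two regions.

\emph{Case 3: $\chi<\eta$ and $\zeta<\eta$.} Let $\theta^*_{\alpha,\beta}=k^2m^*_{\alpha,\beta}=pa_{i,j}a_{i',j'}/d$, so that $\theta^*_\alpha$ is the mean of $(\pi_2)_\alpha$. Then
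\[
\sum_\alpha\nu_\alpha\KL(\theta_\alpha\|\theta^*_\alpha)=\sum_{\alpha,\beta}m_{\alpha,\beta}\log\frac{m_{\alpha,\beta}}{m^*_{\alpha,\beta}\kappa_\alpha}.
\]
The chain rule for $\KL(t\|\pi_2)$, the symmetry of $m$ and \eqref{zeta} now give the identity
\begin{equation}\label{identity}
\Xi(t)=-\KL(\nu\|u)+\frac{pd}{2}\log Z-\frac{pd}{2}\zeta^2+\sum_\alpha\nu_\alpha b_\alpha,
\end{equation}
where $b_\alpha=\KL(\theta_\alpha\|\theta^*_\alpha)-\KL(t_\alpha\|(\pi_2)_\alpha)$.

For small $\eta$ and large $A$, the entries of $\hat m/(pd)$ are bounded away from $0$. By Pinsker's inequality,
\begin{equation}\label{ratio}
r_{\alpha,\beta}:=\frac{\theta_{\alpha,\beta}}{\theta^*_{\alpha,\beta}}=\frac{m_{\alpha,\beta}}{\hat m_{\alpha,\beta}}\cdot\frac{\kappa_\beta}{Z}=\kappa_\beta+O(\zeta+\delta^2\chi^2).
\end{equation}
Fix $\alpha$. Let $M$ be the $d\times d$ matrix whose $(j,j')$ block has $a_{i,j}$ rows, $a_{i',j'}$ columns, and all entries equal to $q+pr_{\alpha,(j,j')}$. The construction of $\pi_2$ shows that
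\[
\Ex_{(\pi_2)_\alpha}\prod_\beta r_{\alpha,\beta}^{\,y_\beta}=\frac{\per M}{d!},\qquad d\,(\avg M-1)=\sum_\beta(\theta_{\alpha,\beta}-\theta^*_{\alpha,\beta}).
\]
By \eqref{ratio}, Lemma~\ref{perm} applies when $\eta$ is small and $A$ is large. We use \eqref{DV} with the function $\sum_\beta y_\beta\log r_{\alpha,\beta}$, and obtain
\begin{align*}
b_\alpha&\leqslant\big(\tfrac12+\gamma\big)p^2\sum_\beta\frac{a_{i,j}a_{i',j'}}{d^2}(r_{\alpha,\beta}-1)^2\\
&\leqslant\big(\tfrac12+\gamma\big)(1+\gamma)p^2\chi^2+O(\zeta^2).
\end{align*}
The last step uses \eqref{ratio}, the limit $a_{i,j}/d\to1/k$, and the identity $k^{-2}\sum_\beta(\kappa_\beta-1)^2=\chi^2$.

We also have $\log Z\leqslant\delta^2\chi^2$, and $\KL(\nu\|u)\geqslant(\frac12-\gamma)\chi^2$ for small $\eta$. Fix $\eta$ small enough for all of these estimates. By \eqref{gamma} and \eqref{identity}, there is $c_1>0$ such that, for all large $A$,
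\[
\Xi(t)\leqslant-c_1(\chi^2+\zeta^2).
\]
Finally, $\|m-m^*\|=O(d(\chi+\zeta))$, so $\frac12\KL(m\|m^*)\leqslant C(\chi^2+\zeta^2)$ for a constant $C$ that depends on $A$. Therefore
\[
\KL(t\|\pi_2)=-\Xi(t)+\tfrac12\KL(m\|m^*)\leqslant-(1+C/c_1)\,\Xi(t),
\]
and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}(ii)]
Fix a matrix $A$ to which Lemma~\ref{second} applies. Given $G_p$, draw $\tau$ from the conditional law of $\sigma$, independently of $\sigma$. The event $\mu_{A,p}(G_p)<\mu_{d,p}(G_p)/K$ has probability at most $1/K$. Hence, for every $\gamma>0$, \eqref{conc} gives
\[
\Prob[\ov(\sigma,\tau)\geqslant\gamma]\leqslant\frac{2(d+1)}{K^2}+\frac1K+K\sum_{\substack{X,\tau_1,\tau_2\\ \ov(\tau_1,\tau_2)\geqslant\gamma}}\frac{P_K(\tau_1,X)P_K(\tau_2,X)}{\mu_{d,p}(X)} .
\]
The sum is $o(1)$ by Lemma~\ref{second}. As $K$ and $\gamma$ are arbitrary, $\Ex\ov(\sigma,\tau)\to0$.

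For a labelling $\omega$, let $Y_\omega$ be the $N\times N$ matrix with entries
\[
\frac{k\mathbf{1}_{\omega(v)=\omega(v')}-1}{N\sqrt{k-1}} .
\]
Then $\ov(\sigma,\omega)=\langle Y_\sigma,Y_\omega\rangle$ and $\|Y_\omega\|^2\leqslant k-1$. Put $\bar Y=\Ex[Y_\sigma\mid G_p]$. Conditional independence gives $\Ex\|\bar Y\|^2=\Ex\ov(\sigma,\tau)$. For any estimator $\hat\sigma$ we conclude that
\[
\Ex\ov(\sigma,\hat\sigma)=\Ex\langle\bar Y,Y_{\hat\sigma}\rangle\leqslant\sqrt{(k-1)\Ex\ov(\sigma,\tau)}\to0 .\qedhere
\]
\end{proof}

\end{document}
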